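\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Which Matrices Remain Rank Structured under the QR Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast QR eigensolvers for perturbed Hermitian and unitary matrices work because the off-diagonal blocks of all the iterates have small rank. In this paper we determine which matrices have this property, for arbitrary shifts and in exact arithmetic. For every matrix, the largest rank reached by an upper off-diagonal block is given by a minimum formula, up to an additive term that depends only on the rank of the opposite block. Suppose further that $A\in\C^{n\times n}$ has lower bandwidth $\ell$ with no zero on its outermost subdiagonal, that the central upper block of every iterate has rank at most $s$, and that $n\ge 2\ell(2s+\ell+2)$. Then $A$ is a correction, of rank bounded independently of $n$, of a normal matrix whose spectrum lies on a real algebraic curve of degree at most $\ell$ in each of $z$ and $\bar z$. If $A$ is also diagonalizable, then $A^HA-AA^H=CA-AC$ with $\rank C\le s$. Conversely, this equation with $C$ of small rank preserves rank structure. Every irreducible curve with infinitely many real points occurs, and for $\ell\ge2$ this gives classes far from the perturbed Hermitian and unitary matrices.
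\end{abstract}

\noindent{\small{\bf Keywords} QR algorithm, rank structured matrix, almost normal matrix, Faber--Manteuffel theorem, real algebraic curve}

\section{Introduction}

For $A\in\C^{n\times n}$ and $1\le j<n$, the \emph{lower} and \emph{upper rank} of $A$ at $j$ are
\[
\ell_j(A)=\rank A(j+1:n,\,1:j),\qquad u_j(A)=\rank A(1:j,\,j+1:n).
\]
A matrix is rank structured, or quasiseparable, when all these numbers are small. The shifted QR process never increases the lower ranks, but in general it destroys the upper structure. The upper ranks stay bounded for low rank corrections of Hermitian and unitary matrices. This is the basis of the fast eigensolvers for companion, comrade and related matrices \cite{BDG04,EGG08,AMVW15}. Sufficient conditions for a structure to be preserved are collected in \cite{DVB06}.

Bevilacqua, Del Corso and Gemignani \cite{BDG13} treated both families as instances of the \emph{almost normal} matrices of \cite{BDC13}. These are the solutions of
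\begin{equation}\label{commut}
\Delta(A):=A^HA-AA^H=CA-AC
\end{equation}
with $C$ of small rank. Under nondegeneracy assumptions they reduced such matrices to block tridiagonal form, and they observed in experiments that $C$ describes the upper structure of the QR iterates. They also reduced rank-one corrections of normal matrices with eigenvalues on a conic. For these they expected that in general no $C$ of rank two exists. This raises two questions. Is \eqref{commut} the only mechanism that keeps the QR iterates structured? And do band forms give access to classes which the Hessenberg form misses?

The model for an answer is the Faber--Manteuffel theorem \cite{FM84}, by which the Arnoldi process has short recurrences for all starting vectors essentially only if $A^H$ is a polynomial of low degree in $A$. For rank structures, the literature known to us gives sufficient conditions. The Hessenberg form is rank structured when $A^H$ is a low rank correction of a rational function of $A$ of low degree \cite{BM00,BMV17}, and the case without correction is analyzed in \cite{Li07}. Low rank corrections of Hermitian and unitary matrices are characterized in \cite{DPRV19}. Whether a commutator $\Delta(A)$ of small rank forces $A$ to be close in rank to a normal matrix is asked in \cite{GR08}; see also \cite{EG17}.

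In this contribution we prove necessary conditions. Let $s_j(A)$ be the largest upper rank at $j$ among all the QR iterates of $A$, and let $c(A)$ be the least rank of a matrix $C$ in \eqref{commut}. In Section~\ref{sec:qr} we give a formula for $s_j(A)$ which holds for every matrix, with an error of at most $\ell(2\ell+1)$, where $\ell=\ell_j(A)$. It shows that almost normality and partial deflation are the only two mechanisms. We then consider unreduced matrices, such as band matrices with no zero on the outermost subdiagonal, whose order is large compared with $\ell$ and $s_j(A)$. For these the formula is exact, and in the diagonalizable case
\[
c(A)\le s_j(A)\le u_j(A)+2c(A).
\]

In Section~\ref{sec:normal} we show that the algebraic condition behind the block Lanczos reduction of \cite{BDG13}, with blocks of size $k$, forces $A$ to be normal plus a matrix of rank $O(k^2)$. In Section~\ref{sec:curve} we deduce that a large unreduced matrix with structured iterates is a bounded rank correction of a normal matrix with eigenvalues on a curve of degree at most $\ell$ in $z$ and in $\bar z$. For $\ell=1$ these curves are lines and circles. We construct examples on every irreducible curve with infinitely many real points, with almost any prescribed spectrum. Finally, we show that generic rank-one corrections of normal matrices with distinct eigenvalues on a nondegenerate conic other than a circle have $c(A)\ge n/2-2$. They lose their rank structure whatever unitary reduction is applied first.

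\section{The upper ranks of the QR iterates}\label{sec:qr}

For a linear map $M$ and finite dimensional subspaces $\mc D,\mc N$ we set
\[
\rk(M;\mc D,\mc N)=\dim(M\mc D+\mc N)-\dim\mc N,\qquad \partial(M,\mc D)=\rk(M;\mc D,\mc D).
\]
Fix $j$ and let $\mc F=\spn\{e_1,\dots,e_j\}$. Then $\ell:=\ell_j(A)=\partial(A,\mc F)$ and $u_j(A)=\partial(A^H,\mc F)$.

QR steps with shifts $\sigma_1,\dots,\sigma_k$ outside the spectrum produce $Q^HAQ$, where $g=\prod_i(A-\sigma_iI)=QR$. Since $Q\mc F=g\mc F$, this iterate has lower rank $\ell$ and upper rank $\partial(A^H,g\mc F)$. Let $G(A)$ be the group of invertible polynomials in $A$. Up to a scalar, each of its elements is such a product with $k<n$.

\begin{definition}
The \emph{QR rank} of $A$ at $j$ is $s_j(A)=\max_{g\in G(A)}\partial(A^H,g\mc F)$.
\end{definition}

The maximum is attained on a Zariski open set, so it is reached after $n-1$ steps for almost all shifts. Equation \eqref{commut} says that $B=A^H-C$ commutes with $A$. Hence $\partial(B,g\mc F)=\partial(B,\mc F)$, and
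\begin{equation}\label{suff}
s_j(A)\le \rank C+\partial(B,\mc F)\le u_j(A)+2\rank C .
\end{equation}
This section is devoted to the converse of \eqref{suff}.

\subsection{Case of an arbitrary matrix}

We start with a problem on two subspaces $\Gamma,\Phi$ of a finite dimensional space on which an operator $T$ acts. We want the least dimension of $g\Gamma\cap\Phi$ for $g\in G(T)$.

Let $b=\partial(T,\Phi)$. The Kronecker form \cite{Ga59} of the pencil $xI-T:\Phi\to\Phi+T\Phi$ gives
\begin{equation}\label{chains}
\Phi=\Phi_\infty\oplus\bigoplus_{a=1}^b\spn\{v_a,Tv_a,\dots,T^{\kappa_a-1}v_a\},
\end{equation}
where $\Phi_\infty$ is $T$-invariant and the listed vectors are independent. For $w\in\C[x]^b$ let $\ev(w)=\sum_aw_a(T)v_a$, and for $t\ge 0$ let
\[
\Phi_t=\Phi_\infty\oplus\{\ev(w):\deg w_a<\kappa_a-t\ \text{ for all } a\}.
\]
Let $\chi:\Phi\to\C[x]^b$ be the coordinate map $v_\infty+\ev(w)\mapsto w$. It satisfies $\chi(Tv)=x\chi(v)$ on $\Phi_1$.

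Write $K=\C(x)$, and let $\mc S\subset\C[x]^b$ be a finite dimensional complex subspace. By \eqref{chains}, applied to multiplication by $x$, we have $\dim_KK\mc S\le\partial(x,\mc S)$. Iterating,
\begin{equation}\label{growth}
\dim(\mc S+x\mc S+\dots+x^i\mc S)\ge\dim\mc S+i\dim_KK\mc S .
\end{equation}

For $0\le t\le b+1$ define
\[
\mc Z_t(g)=g\Gamma\cap\Phi_t,\qquad \mc Y_t(g)=K\chi(\mc Z_t(g))\subseteq K^b .
\]
On a dense open subset of $G(T)$ every $\mc Z_t(g)$ has its least dimension $z_t$ and varies continuously. Choose $g_0$ in this set so as to maximize $\sum_t\dim_K\mc Y_t(g_0)$. By semicontinuity, each $\dim_K\mc Y_t(g)$ has a constant value $\rho_t$ near $g_0$. We replace $\Gamma$ by $g_0\Gamma$, so that $g_0=I$, and omit the argument $I$. This does not change $\dim(\Gamma\cap\mc R)$ for any $T$-invariant $\mc R$. Finally, set
\[
\mc W_t=\{v\in\Phi_t:\chi(v)\in\mc Y_t\},\qquad \mc R_t=\Phi_\infty+\ev(\mc Y_t\cap\C[x]^b).
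\]
The subspace $\mc R_t$ is $T$-invariant, and $\mc Z_t\subseteq\mc W_t\subseteq\mc R_t$.

The first lemma uses the differentiation argument that is classical for spaces of matrices of bounded rank \cite{Fl62}.

\begin{lem}\label{lem:tangent}
For $t\le b$ we have $\mc R_t\subseteq\Gamma+\Phi_t$. If $\rho_t=\rho_{t+1}$, then
\begin{equation}\label{exact}
z_t=\dim(\Gamma\cap\mc R_t)+\dim\mc W_t-\dim\mc R_t .
\end{equation}
\end{lem}
\begin{proof}
Let $\langle\mc Z_t\rangle$ be the invariant subspace generated by $\mc Z_t$. Any $w\in\mc Y_t\cap\C[x]^b$ can be written as $\sum_ic_i\chi(y_i)$ with $c_i\in K$ and $y_i\in\mc Z_t$. Let $p_i$ be the polynomial part of $c_i$. Then $w-\sum_ip_i\chi(y_i)$ is a polynomial vector in $\mc Y_t$ which satisfies the degree bounds of $\Phi_t$. Hence
\begin{equation}\label{reduce}
\mc R_t=\langle\mc Z_t\rangle+\mc W_t .
\end{equation}

Next, let $\mc S$ be a subspace such that $\dim(g\Gamma\cap\mc S)$ is constant near $g=I$. Take $v\in\Gamma\cap\mc S$ and a polynomial $p$. There is an analytic curve $\gamma(\tau)\in\Gamma$ with $\gamma(0)=v$ and $(I+\tau p(T))\gamma(\tau)\in\mc S$. Differentiating at $0$ gives $p(T)v\in\Gamma+\mc S$. With $\mc S=\Phi_t$ and \eqref{reduce}, this proves the first claim.

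Assume $\rho_t=\rho_{t+1}$. We have $(I-\tau T)\mc Z_{t+1}(g)\subseteq\mc Z_t((I-\tau T)g)$, and $I-\tau T$ multiplies coordinates by the scalar $1-\tau x$. So, for $g$ near $I$ and small $\tau$,
\[
\mc Y_t(g)=\mc Y_{t+1}(g)\subseteq\mc Y_t((I-\tau T)g),
\]
and equality holds because the dimensions agree. Every $g$ near $I$ is a scalar multiple of a product of a fixed number of factors $I-\tau_iT$ with small $\tau_i$. Therefore $\mc Y_t(g)=\mc Y_t$ near $I$, and $g\Gamma\cap\mc W_t=\mc Z_t(g)$ has constant dimension. Taking $\mc S=\mc W_t$ gives $\mc R_t\subseteq\Gamma+\mc W_t$. Thus $\mc R_t$ is the sum of $\Gamma\cap\mc R_t$ and $\mc W_t$, whose intersection is $\mc Z_t$.
\end{proof}

\begin{lem}\label{lem:translate}
Let $\psi(\mc R)=\dim(\Gamma\cap\mc R)+\dim(\Phi\cap\mc R)-\dim\mc R$, and let $\psi^*$ be its maximum over all $T$-invariant subspaces. Then $\psi^*\le z_0\le\psi^*+b(b+1)/2$.
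\end{lem}
\begin{proof}
The first inequality follows by intersecting inside $\mc R$. For the second, note that $b\ge\rho_0\ge\rho_1\ge\dots\ge0$, and let $t\le b$ be the first index with $\rho_t=\rho_{t+1}$. Applying \eqref{growth} to $\chi(\mc W_t)$ gives $\dim(\Phi\cap\mc R_t)\ge\dim\mc W_t+t\rho_t$. Hence $\psi(\mc R_t)\ge z_t+t\rho_t$ by \eqref{exact}.

Take vectors of $\mc Z_i$ which are independent modulo $\Phi_{i+1}$. Their coordinates have independent vectors of leading coefficients, the leading coefficient in position $a$ being that of $x^{\kappa_a-i-1}$. These coordinates are therefore independent over $K$, and $z_i-z_{i+1}\le\rho_i$. It follows that
\[
z_0-\psi(\mc R_t)\le\sum_{i<t}(\rho_i-\rho_t).
\]
The summands are distinct positive integers not exceeding $b$.
\end{proof}

When $T$ has distinct eigenvalues, $z_0=\psi^*$ by the matroid intersection theorem \cite{Ed70}. We need the operator $T=A\oplus A$, for which that theorem does not apply.

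Call a triple $(\mc D,\mc N,B)$ \emph{admissible} if $\mc D$ and $\mc N$ are $A$-invariant subspaces and the matrix $B$ satisfies $(AB-BA)\mc D\subseteq\mc N$. Let $\beta_j(A)$ be the minimum, over all admissible triples, of
\begin{equation}\label{cost}
\rk(A^H-B;\mc D,\mc N)+\rk(B;\mc F\cap\mc D,\mc F+\mc N)+\dim\frac{\mc F}{\mc F\cap\mc D}+\dim\frac{\mc F+\mc N}{\mc F}.
\end{equation}

\begin{thm}\label{main:general}
For every $A\in\C^{n\times n}$ and every $j$,
\[
s_j(A)\le\beta_j(A)\le s_j(A)+\ell(2\ell+1).
\]
\end{thm}
\begin{proof}
Take $T=A\oplus A$, $\Phi=\mc F\oplus\mc F$ and $\Gamma=\{(u,A^Hu):u\in\C^n\}$. Then $b=2\ell$. Moreover $\dim(\Gamma\cap g\Phi)=j-\partial(A^H,g\mc F)$, so $z_0=j-s_j(A)$.

Every subspace of $\C^n\oplus\C^n$ has the form $\mc R=\{(u,Bu+v):u\in\mc D,\ v\in\mc N\}$. It is $T$-invariant exactly when $(\mc D,\mc N,B)$ is admissible. We have $\dim\mc R=\dim\mc D+\dim\mc N$ and
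\begin{align*}
\dim(\Gamma\cap\mc R)&=\dim\mc D-\rk(A^H-B;\mc D,\mc N),\\
\dim(\Phi\cap\mc R)&=\dim(\mc F\cap\mc D)-\rk(B;\mc F\cap\mc D,\mc F+\mc N)+\dim(\mc F\cap\mc N).
\end{align*}
Thus $j-\psi(\mc R)$ equals \eqref{cost}, and Lemma~\ref{lem:translate} applies.
\end{proof}

The choice $\mc D=\C^n$, $\mc N=0$ gives the bound \eqref{suff} for almost normal matrices. When $\ell=0$, the choice $\mc D=\mc N=\mc F$, $B=0$ says that a deflated matrix keeps its upper rank. A general triple combines the two. It sets aside an invariant subspace which $\mc F$ nearly contains, restricts to one which nearly contains $\mc F$, and requires almost normality of what is left.

\subsection{Case of an unreduced matrix}

\begin{definition}
The matrix $A$ is \emph{$m$-unreduced} at $j$ if $\mc F$ contains no eigenvector of $A$, $\mc F^\perp$ contains no eigenvector of $A^H$, and $\ell_j(A^m)=m\,\ell_j(A)$.
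\end{definition}

Suppose that $A$ has lower bandwidth $\ell$ and $a_{i+\ell,i}\neq0$ for all $i$. Multiplication by $A$ moves the last nonzero entry of a vector down by $\ell$ places, as long as there is room. Hence $A$ is $m$-unreduced at $j$, with lower rank $\ell$, whenever $\ell\le m\ell\le\min(j,n-j)$. At $j=\lfloor n/2\rfloor$ we can take $m=\lfloor n/(2\ell)\rfloor$.

For an $m$-unreduced matrix we apply \eqref{chains} to $A$ and $\mc F$, with $b=\ell$. The invariant summand is zero.

\begin{lem}\label{lem:unred}
Let $A$ be $m$-unreduced at $j$. Then $\kappa_a\ge m$ for all $a$. The map $\ev:\C[x]^\ell\to\C^n$ is onto, and it is injective on the vectors with $\deg w_a<\kappa_a+m$. For $A$-invariant subspaces $\mc N$ and $\mc D$,
\[
\dim\frac{\mc F+\mc N}{\mc F}<m\ \Longrightarrow\ \mc F\cap\mc N=0,\qquad
\dim\frac{\mc F}{\mc F\cap\mc D}<m\ \Longrightarrow\ \mc F+\mc D=\C^n .
\]
\end{lem}
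\begin{proof}
The orthogonal complement of the range of $\ev$ is $A^H$-invariant and lies in $\mc F^\perp$, so it is zero. Modulo $\mc F$, the space $A^m\mc F$ is spanned by the vectors $A^iv_a$ with $\max(m,\kappa_a)\le i<\kappa_a+m$. It has dimension $m\ell$, which gives both $\kappa_a\ge m$ and the injectivity.

Suppose that $0\ne\ev(w)\in\mc F\cap\mc N$ with $\deg w_a<\kappa_a$. After multiplying $w$ by a power of $x$, we may assume $\max_a(\deg w_a-\kappa_a)=-1$. Then $\ev(xw),\dots,\ev(x^mw)$ lie in $\mc N$ and are independent modulo $\mc F$. This proves the first implication. The second is the first applied to $A^H$, $\mc F^\perp$ and $\mc D^\perp$.
\end{proof}

For $f(x,y)=\sum_iy^if_i(x)$ we write $f(A,B)=\sum_iB^if_i(A)$. We can now prove the converse of \eqref{suff}.

\begin{thm}\label{main:unred}
Let $A$ be $m$-unreduced at $j$, let $s=s_j(A)$, and assume $m\ge2s+\ell+2$. Then:
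\begin{enumerate}
\item[(a)] $s=\beta_j(A)$.
\item[(b)] If $A$ is diagonalizable, then $c(A)\le s$.
\item[(c)] $\rank\Delta(A)\le2s$, and $\rank f(A,A^H)\le\ell s$ for a polynomial $f$ of degree exactly $\ell$ in $y$ and at most $s$ in $x$.
\end{enumerate}
\end{thm}
\begin{proof}
We keep $T$ and $\Phi$ from Theorem~\ref{main:general}, with two copies of the chains of $\mc F$. After the translation by $g_0$, the space $\Gamma$ is the graph of a matrix $M$ with $\partial(M,\mc F)=s$.

(a) We show that $\rho_0=\rho_1=\ell$. Write $\Phi_1=\mc F_1\oplus\mc F_1$. The vectors $u\in\mc F_1$ with $Mu\in\mc F_1$ form a subspace of codimension at most $s+\ell$ in $\mc F_1$. Each chain of $\mc F_1$ has length at least $m-1>s+\ell$, so its span contains a nonzero such vector. Hence $\mc Y_1$ projects onto the first factor of $K^\ell\oplus K^\ell$, and $\rho_1\ge\ell$.

By Lemma~\ref{lem:tangent}, $\mc R_0\subseteq\Gamma+\Phi$. So the invariant subspace $\mc N_0=\{v:(0,v)\in\mc R_0\}$ lies in $\mc F+M\mc F$, and Lemma~\ref{lem:unred} gives $\dim\mc N_0\le s$. By \eqref{growth}, the space $\sum_{i\le m}x^i\chi(\mc Z_0)$ has dimension at least $j-s+m\rho_0$. The map $\ev$ embeds it in $\mc R_0$, with first components in a space of dimension $j+m\ell$. Therefore
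\[
j-s+m\rho_0\le j+m\ell+s,
\]
and $\rho_0\le\ell$ since $m>2s$. Now \eqref{exact} holds with $t=0$, so $\psi(\mc R_0)\ge z_0$. This proves (a).

(b) Take an optimal triple. By Lemma~\ref{lem:unred}, the last two terms of \eqref{cost} are $\codim\mc D$ and $\dim\mc N$. Since $A$ is diagonalizable, it commutes with a projector $P_1$ with range $\mc D$ and with a projector $P_2$ with kernel $\mc N$. Then $P_2BP_1$ commutes with $A$, and
\[
C=A^H-P_2BP_1=P_2(A^H-B)P_1+(I-P_2)A^HP_1+A^H(I-P_1)
\]
has rank at most $s$.

(c) Put $k=\dim\mc R_0-\dim(\Gamma\cap\mc R_0)$ and $d=j-\dim\mc W_0$. By \eqref{exact}, $k+d=s$. The space $\mc Y_0$ projects bijectively onto the first factor, so $d\ge0$.

Choose a basis $\binom{P}{Q}$ of the module $\mc Y_0\cap\C[x]^{2\ell}$ which is column reduced for the weights $\kappa_a$ \cite{Fo75}. Here $P,Q\in\C[x]^{\ell\times\ell}$ and $\det P\neq0$. There are integers $\mu_i$ such that the $(a,i)$ entries of $P$ and $Q$ have degree at most $\kappa_a-\mu_i$, and such that $\binom{P}{Q}w\in\chi(\mc W_0)$ exactly when $\deg w_i<\mu_i$ for all $i$. Since $\chi(\mc W_0)$ spans $\mc Y_0$, all the $\mu_i$ are positive, and their sum is $j-d$. Hence
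\[
f(x,y)=\det(yP(x)-Q(x))
\]
has degree $\ell$ in $y$ and at most $\sum\kappa_a-\sum\mu_i=d$ in $x$.

The $\C$-linear map $\Theta(w)=A^H\ev(Pw)-\ev(Qw)$ has rank $k$, and
\[
\Delta(A)\ev(Pw)=\Theta(xw)-A\Theta(w).
\]
The vectors $\ev(Pw)$ fill a subspace of codimension at most $\deg\det P\le d$. So $\rank\Delta(A)\le2k+d\le2s$. Finally, write the adjugate of $yP-Q$ as $\sum_{i<\ell}y^iW_i(x)$. Then $f_iI=PW_{i-1}-QW_i$, with $W_{-1}=W_\ell=0$, and therefore
\[
f(A,A^H)\ev(w)=\sum_{i=0}^{\ell-1}(A^H)^i\,\Theta(W_iw).
\]
Since $\ev$ is onto, $f(A,A^H)$ has rank at most $\ell k$.
\end{proof}

Diagonalizability cannot be dropped in (b). The lower shift matrix $S$ is unitary plus rank one, so $s_j(S)\le3$. On the other hand, $S^H-p(S)$ has rank at least $n-1$ for every polynomial $p$, so $c(S)\ge n-1$.

\section{Block tridiagonal and perturbed normal matrices}\label{sec:normal}

Let $A=X+iY$ with $X$ and $Y$ Hermitian. In this section we assume that a subspace $\mc U$ of dimension $k\ge1$ satisfies
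\begin{equation}\label{lanczos}
\range(XY-YX)\subseteq\mc U,\qquad Y\mc U\subseteq\mc U+X\mc U .
\end{equation}
These are the inclusions exploited in \cite{BDG13}, with $k=2,4,6$, to reduce $A$ by applying the block Lanczos method to $X$. We show that they make $A$ a perturbed normal matrix. The plan is to obtain the eigenvectors of a nearby normal matrix from a boundary value problem. The boundary operator $L$ below is a variant of the linkage equations for the commutative vessels of Liv\v{s}ic \cite{LKMV95}.

Let the columns of $Z$ be an orthonormal basis of $\mc U$. By \eqref{lanczos} there are $k\times k$ matrices $M$, $G$ and $W=-W^H$ such that
\[
YZ=XZM+ZG,\qquad XY-YX=ZWZ^H .
\]
Call $h$ a \emph{solution} at $x$ if $(X-xI)h=Zu$ for some $u$. Its \emph{boundary value} is $b=(u,w)$, where $w=Z^Hh$. A direct computation shows that $\hat Yh:=Yh-ZMu$ is again a solution at $x$, with boundary value $L(x)b$, where
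\[
L(x)=\begin{bmatrix}G+xM&W\\ M^H-M&G^H+xM^H\end{bmatrix}.
\]
For a rational matrix $R$ put $R^\#(x)=R(\bar x)^H$. On $K^{2k}$ consider the skew-Hermitian form
\[
\omega(b_1,b_2)=b_2^\#Jb_1,\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
The operator $L$ is selfadjoint for $\omega$, since $JL=L^\#J$. A \emph{Lagrangian} is a subspace of half the dimension on which $\omega$ vanishes. The boundary values of the solutions over $K$ form an $L$-invariant Lagrangian, the graph of $Z^H(X-xI)^{-1}Z$. Its minimal indices, that is, the column degrees of a minimal polynomial basis \cite{Fo75}, may grow with $n$. The next lemma replaces it by a small one. The proof is a descent in the spirit of Cassels' theorem on small zeros of quadratic forms \cite{Ca55}.

\begin{lem}\label{lem:descent}
There is an $L$-invariant Lagrangian whose minimal indices are all less than $4k$.
\end{lem}
\begin{proof}
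We use vector bundles on the projective line. A subspace of $K^{2k}$ with minimal indices $\epsilon_i$ is a subbundle $\bigoplus\mc O(-\epsilon_i)$ of the trivial bundle $\mc E$. We write $\mc E(i)$ for the twist which allows poles of order $i$ at infinity, so that $L$ maps $\mc E$ to $\mc E(1)$. The form $\omega$ pairs the stalks at $x_0$ and $\bar x_0$ perfectly.

Let $\mc L$ be an invariant Lagrangian of largest degree, and suppose that its largest minimal index is $\epsilon\ge4k$. By duality $\mc Q=\mc E/\mc L\cong\bigoplus\mc O(\epsilon_i)$, so $\mc Q(-\epsilon)$ has a nonzero section $v_0$. The minimal polynomial of $L$ on $v_0$ has degree at most $k$ and divides $\det(yI-L(x))$. Every monic factor of this determinant is a polynomial in $x,y$ whose total degree equals its degree in $y$. Write the minimal polynomial as $ff_0$, with $f$ monic and irreducible of degree $e$. Then $v=f_0(L)v_0$ is a nonzero section of $\mc Q(-\epsilon+k-e)$.

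The vectors $v,Lv,\dots,L^{e-1}v$ span an invariant subbundle $\mc Q_1$ which is a simple $K[L]$-module. As sections of $\mc Q_1(-\epsilon+k-1)$, they define a subsheaf $\mc Q_0\cong\mc O(\epsilon-k+1)^e$ of $\mc Q_1$. Since $\deg\mc Q_1\le e\epsilon$, we have
\[
\deg\mc Q_1>3ek,\qquad 0\le\delta:=\deg\mc Q_1-\deg\mc Q_0<ek .
\]
Let $\mc P\subseteq\mc E$ be the preimage of $\mc Q_1$, and let $\mc V=\mc P/\mc P^\perp$. This bundle has rank $2e$ and degree $0$, and it inherits $L$ and a perfect form $\omega$. It contains the Lagrangian $\mc L_1=\mc L/\mc P^\perp$ with quotient $\mc Q_1$, so $\deg\mc L_1<-3ek$. It suffices to find an invariant Lagrangian of $\mc V$ of degree at least $-3ek$, because its preimage in $\mc P$ contradicts the choice of $\mc L$.

Let $f^\#$ be obtained from $f$ by conjugating the coefficients. Since $f(L)$ annihilates $\mc Q_1$, its adjoint $f^\#(L)$ annihilates $\mc L_1$, and $f(L)f^\#(L)=0$ on $\mc V$. Suppose that $f^\#(L)\neq0$ on $\mc V$. Then it induces an injection $\mc Q_1(-e)\to\mc V$, since $\mc Q_1$ is simple. The image spans an invariant Lagrangian of degree at least $\deg\mc Q_1-e^2>0$, as required.

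Otherwise $f=f^\#$, and the rational sections of $\mc V$ form a plane over the field $K_1=K[y]/(f)$, where $y$ acts as $L$ and $y^\#=y$. We can write $\omega=\Tr_{K_1/K}\circ\,\eta$ with $\eta$ skew-Hermitian over $K_1$. Take a lift $a_0$ of $v$ and a vector $l$ in the line $\mc L_1$ with $\eta(l,a_0)=1$, and put $a=a_0-\frac12\eta(a_0,a_0)l$. Then
\[
\eta(pa+ql,\,p'a+q'l)=q\,p'^\#-p\,q'^\#,\qquad p,q,p',q'\in K_1 .
\]
Define the antilinear involution $\iota(pa+ql)=p^\#a+q^\#l$. A nonzero vector fixed by $\iota$ spans over $K_1$ an invariant Lagrangian. We look for such a vector of small degree.

Let $\mc V_0\subseteq\mc V$ be the preimage of $\mc Q_0$, which has degree $-\delta$. We claim that the skew-symmetric bilinear form
\[
\Omega(c,c')=\omega(c,\iota c')=\Tr(qp'-pq'),\qquad c=pa+ql,\quad c'=p'a+q'l,
\]
is regular on $\mc V_0$. At a finite point, $\mc V_0$ is generated by $\mc L_1$ and the vectors $L^ia_1$, $i<e$, where $a_1$ is a regular lift of $v$. At infinity we use instead $x^{1-e}L^ia_1$, where $a_1$ is a regular lift of $x^{\epsilon-k+e}v$. The form $\Omega$ vanishes on each of the lines $\mc L_1$ and $K_1a_1$. For $c\in\mc L_1$, the value $\omega(c,\iota c')$ depends only on the class of $\iota c'$ in $\mc Q_1$. It is regular because $\iota$ preserves $\mc Q_0$. This proves the claim.

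So both $\mc V_0$ and $\iota\mc V_0$ lie in the $\omega$-dual of $\mc V_0$, which has degree $\delta$. Their intersection has rank $2e$ and degree at least $-3\delta>-3ek$. By Riemann--Roch, its twist by $2k$ has a nonzero section. The involution $\iota$ acts antilinearly on these sections, so it fixes a nonzero section $c$. The vectors $c,Lc,\dots,L^{e-1}c$ are independent sections of $\mc V(3k)$. They span an invariant Lagrangian of degree at least $-3ek$.
\end{proof}

We also need a consequence of the canonical form of Hermitian pencils.

\begin{lem}\label{lem:pencil}
Let $R$ and $E$ be Hermitian of order $p$, and let $E$ have $p-\nu$ positive eigenvalues. Then there are at least $p-3\nu$ vectors $q_i$ and real numbers $x_i$ with $Rq_i=x_iEq_i$ and $q_i^HEq_l=\delta_{il}$.
\end{lem}
\begin{proof}
Under congruence, $R-xE$ is a direct sum of signed Jordan blocks at real or infinite eigenvalues, pairs of nonreal Jordan blocks, and singular blocks \cite[Theorem 6.1]{LR05}. Set aside the blocks of order one on which $E$ is positive. On any other block, of order $a$, the matrix $E$ has at most $2a/3$ positive eigenvalues. These other blocks therefore have total order at most $3\nu$.
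\end{proof}

\begin{thm}\label{main:normal}
If \eqref{lanczos} holds with $\dim\mc U=k$, then $\rank(A-N)\le64k^2$ for some normal matrix $N$.
\end{thm}
\begin{proof}
Let $\Pi=\binom{P}{Q}$ be a minimal basis of the Lagrangian of Lemma~\ref{lem:descent}. Let $\epsilon_i$ be its column degrees and $\nu$ their sum, so that $\nu+k\le4k^2$. The matrix $\Pi(x)$ has full column rank at every point. Moreover $\Pi^\#J\Pi=0$, and $L\Pi=\Pi\Xi$ for a polynomial matrix $\Xi$. For real $x$, let $\mc H(x)$ be the space of solutions at $x$ whose boundary value has the form $\Pi(x)c$. It is invariant under $\hat Y$.

\emph{Step 1: the spaces $\mc H(x)$ span a subspace of codimension at most $35k^2$.} At real points $(P+iQ)^H(P+iQ)=\Pi^H\Pi$ is nonsingular. So there is a real $t$ with $\det(P+tQ)\neq0$, and $\tau=Q(P+tQ)^{-1}$ satisfies $\tau^\#=\tau$. Taking the quantities $x^ac_i$, $0\le a\le\epsilon_i$, as unknowns gives a realization $\tau/2=C_0\Lambda_0^{-1}B_0$ with a regular pencil $\Lambda_0$ of order $\nu+k$. Hence
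\[
\tau=\Psi^H\Lambda^{-1}\Psi,\qquad \Lambda=\begin{bmatrix}0&\Lambda_0^\#\\ \Lambda_0&0\end{bmatrix},\qquad\Psi=\begin{bmatrix}C_0^H\\B_0\end{bmatrix},
\]
where $\Lambda$ has order at most $8k^2$. Apply Lemma~\ref{lem:pencil} to the Hermitian pencil
\[
\begin{bmatrix}X+tZZ^H-xI&-Z&0\\-Z^H&0&\Psi^H\\0&\Psi&-\Lambda(x)\end{bmatrix}.
\]
It has order at most $n+9k^2$, and the coefficient of $-x$ has at least $n$ positive eigenvalues. So its kernels at finitely many real points span a subspace of codimension at most $27k^2$.

If $(h,\tilde u,\xi)$ is in the kernel at $x_0$, then $h$ is a solution with boundary value $(\tilde u-t\Psi^H\xi,\Psi^H\xi)$. The pair $(\tilde u,\xi)$ lies in $\mc S(x_0)=\{(\tilde u,\xi):\Psi\tilde u=\Lambda(x_0)\xi\}$, which has dimension at most $k+\dim\ker\Lambda(x_0)$. This space contains the $k$-dimensional limit of $\mc S(x)$ as $x\to x_0$. For pairs in the limit, the boundary value lies in the range of $\Pi(x_0)$ by continuity. Thus $h\in\mc H(x_0)$ on a subspace of the kernel of codimension at most $\dim\ker\Lambda(x_0)$. These codimensions add up to at most $8k^2$, which completes the step.

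\emph{Step 2: orthogonality.} Let $\mc H$ be the external direct sum of the spaces $\mc H(x)$ over these finitely many points, and let $\pi:\mc H\to\C^n$ be the summation map. The Bezoutian
\[
\mc B(x,z)=\frac{\Pi^\#(z)J\Pi(x)}{x-z}
\]
is a polynomial matrix. For $h_i\in\mc H(x_i)$ with boundary values $(u_i,w_i)=\Pi(x_i)c_i$, $i=1,2$, define
\[
[h_1,h_2]=h_2^Hh_1-c_2^H\mc B(x_1,x_2)c_1 .
\]
This extends to a Hermitian form on $\mc H$. Column $i$ of $\mc B$ has degree less than $\epsilon_i$ in $x$. So the form differs from $(\pi h_2)^H(\pi h_1)$ by a form of rank at most $\nu$. The definition of a solution gives $(x_1-x_2)h_2^Hh_1=u_2^Hw_1-w_2^Hu_1$, so different summands of $\mc H$ are orthogonal.

On each summand $\hat Y$ is selfadjoint. Indeed,
\[
h_2^H\hat Yh_1-(\hat Yh_2)^Hh_1=u_2^HM^Hw_1-w_2^HMu_1=c_2^H\,\Pi^HJL'\Pi\,c_1 ,
\]
where the prime denotes the derivative in $x$. On the other hand $\mc B(x,x)=\Pi^HJ\Pi'$, and $\hat Y$ maps $c$ to $\Xi c$. Differentiating $L\Pi=\Pi\Xi$ gives
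\[
\mc B\,\Xi-\Xi^H\mc B=\Pi^HJ(\Pi'\Xi-L\Pi')=\Pi^HJL'\Pi ,
\]
so the two contributions cancel.

\emph{Step 3: the normal matrix.} The form $[\cdot,\cdot]$ has rank at least $n-35k^2-\nu$ and at most $\nu$ negative squares. Its radical $\mc H_0$ is $\hat Y$-invariant. On a subspace of $\mc H_0$ of codimension at most $\nu$ we have $\|\pi h\|^2=[h,h]=0$, so $\dim\pi\mc H_0\le\nu$.

Apply Lemma~\ref{lem:pencil} to $\hat Y$ on each summand modulo its radical. This gives vectors $h_1,\dots,h_p$, orthonormal for $[\cdot,\cdot]$, and real numbers $x_i,y_i$ such that
\[
(X-x_iI)h_i\in\mc U,\qquad (Y-y_iI)h_i\in\mc U+\pi\mc H_0 .
\]
We have $p\ge n-35k^2-4\nu$, and after discarding vectors we may assume $p\le n$. Let $H=[h_1|\dots|h_p]$, and let $D$ be diagonal with entries $x_l+iy_l$. Then $\rank(AH-HD)\le k+\nu$ and $\rank(H^HH-I)\le\nu$. Choose an isometry $H_1$ which agrees with $H$ on $\ker(H^HH-I)$. The matrix $N=H_1DH_1^H$ is normal, and
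\[
\rank(A-N)\le\rank(AH_1-H_1D)+n-p\le k+7\nu+35k^2\le64k^2 .\qedhere
\]
\end{proof}

\section{Eigenvalues on an algebraic curve}\label{sec:curve}

For a polynomial $h(x,y)$ put $h^*(x,y)=\overline{h(\bar y,\bar x)}$. If $h=h^*$, then $h(z,\bar z)$ is real, and $h$ has the same degree in both variables. We call this degree the \emph{order} of the real algebraic curve $h(z,\bar z)=0$. Lines and circles have order one, and the other nondegenerate conics have order two.

We shall use the following estimate. If $f$ has degrees $d_1$ in $x$ and $d_2$ in $y$, then
\begin{equation}\label{lip}
\rank\bigl(f(A,B)-f(A_1,B_1)\bigr)\le d_1\rank(A-A_1)+d_2\rank(B-B_1).
\end{equation}
Indeed, the matrices $B^i-B_1^i$, $i\le d_2$, have ranges in a common space of dimension at most $d_2\rank(B-B_1)$. Similarly, the matrices $f_i(A)-f_i(A_1)$ vanish on a common subspace of codimension at most $d_1\rank(A-A_1)$.

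The main structural result combines the two previous sections.

\begin{thm}\label{main:curve}
Let $A$ be $m$-unreduced at $j$, with $\ell=\ell_j(A)$, $s=s_j(A)$ and $m\ge2s+\ell+2$. Then there is a normal matrix $N$, with all its eigenvalues on a real algebraic curve of order at most $\ell$, such that
\[
\rank(A-N)\le200\,(s+\ell)^{10}.
\]
\end{thm}
\begin{proof}
Put $q=s+\ell$. Let $f$ be as in Theorem~\ref{main:unred}(c), and let $d\le q$ be its total degree. Write $A=e^{i\theta}(X+iY)$ with $X,Y$ Hermitian. We choose $\theta$ so that $\eta^d$ has a nonzero coefficient in $f(e^{i\theta}(\xi+i\eta),e^{-i\theta}(\xi-i\eta))$.

Let $\mc S$ be the sum of the ranges of $\Delta(A)$ and $f(A,A^H)$, and let $\mc K_i=\sum_{a+b\le i}X^aY^b\mc S$. Since $\mc S$ contains the range of $XY-YX$, induction shows that reordering a word of length $i$ in $X,Y$ changes it by a matrix with range in $\mc K_{i-2}$. With $\mc U=\mc K_{d-1}$ we get
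\[
Y\mc U\subseteq\mc K_d=\mc U+X\mc U+Y^d\mc S .
\]
The inclusion $f(A,A^H)\mc S\subseteq\mc S$ gives $Y^d\mc S\subseteq\mc U+X\mc U$. So \eqref{lanczos} holds, with $\dim\mc U\le(\ell+2)s\,q^2\le q^4$. If $\mc U=0$ then $A$ is normal, and otherwise Theorem~\ref{main:normal} applies. In both cases there is a normal $N$ with $r=\rank(A-N)\le64q^8$.

By \eqref{lip}, all but $\ell s+qr$ eigenvalues of $N$ satisfy $f(z,\bar z)=0$, and hence also $f^*(z,\bar z)=0$. Let $h$ be the greatest common divisor of $f$ and $f^*$, scaled so that $h=h^*$. It divides $f$, so it has order at most $\ell$. By B\'ezout's theorem, at most $q^2$ common zeros of $f$ and $f^*$ are not zeros of $h$. The map $\ev$ of Lemma~\ref{lem:unred} is onto, so the eigenspaces of $A$ have dimension at most $\ell$. Those of $N$ therefore have dimension at most $\ell+r$.

Thus at most $\ell s+qr+q^2(\ell+r)$ eigenvalues of $N$, counted with multiplicity, lie off the curve $h(z,\bar z)=0$. If some eigenvalue lies on the curve, we move the others there. If none does, then $n$ itself is within the stated bound, and we take $N=0$ and the real axis.
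\end{proof}

The next theorem shows that the bound on the order is attained, by every irreducible curve with infinitely many real points. The matrices are analogues of comrade matrices, built from orthogonal polynomials on the curve.

\begin{thm}\label{main:exist}
Let $h=h^*$ be irreducible of order $\ell$, and let $h(z,\bar z)=0$ have infinitely many solutions. For every $n>\ell$ and every $(\lambda_1,\dots,\lambda_n)$ outside a proper algebraic subset of $\C^n$, there is a matrix $A$ with these eigenvalues such that:
\begin{enumerate}
\item[(a)] $A$ has lower bandwidth $\ell$, with no zero on its outermost subdiagonal;
\item[(b)] $c(A)\le2\ell+1$, $\rank h(A,A^H)\le\ell(2\ell+1)$, and $s_j(A)\le3\ell+2$ for all $j$;
\item[(c)] $\rank(A-N)\ge(n-7\ell^2)/(2\ell)$ for every normal $N$ with eigenvalues on a curve of order less than $\ell$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $R=\C[x,y]/(h)$. A nonzero element of $R$ has finitely many zeros on the complex curve $\mc C=\{h=0\}$. So a positive measure with finite moments and infinite support in the real curve defines an inner product on $R$. In this inner product, multiplication by $y$ is adjoint to multiplication by $x$.

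The monomials $\phi_{a\ell+b+1}=x^ay^b$, $0\le b<\ell$, are independent in $R$. Let $\mc E_j$ be the span of the first $j$ of them. Then $x\phi_i=\phi_{i+\ell}$. We claim that $\partial(y,\mc E_j)\le\ell+1$. For $b<\ell-1$ we have $y\phi_i=\phi_{i+1}$, so these monomials contribute at most one. The other monomials span the elements $p(x)y^{\ell-1}$ with $\deg p<\lfloor j/\ell\rfloor$. Write $h=\sum_bh_b(x)y^b$. If $p=h_\ell p_1$ with $\deg p_1<\lfloor j/\ell\rfloor-\ell$, then $py^\ell\in\mc E_j$ by the equation $h=0$. Such $p$ form a subspace of codimension at most $\ell$, and the claim follows.

The function $\det[\phi_i(\lambda_l,\mu_l)]_{i,l=1}^n$ is not identically zero on the irreducible variety $\mc C^n$. Hence, outside a proper algebraic subset, the $\lambda_l$ are distinct and lift to points $(\lambda_l,\mu_l)\in\mc C$ at which it is nonzero. Then $R=\mc E_n\oplus\mc J$, where $\mc J$ is the ideal of these points. Let $A$ and $B$ act on $\mc E_n$ as multiplication by $x$ and $y$ modulo $\mc J$, and write them in the Gram--Schmidt basis. They commute and have joint eigenvalues $(\lambda_l,\mu_l)$. Part (a) follows from $x\phi_i=\phi_{i+\ell}$.

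For $\phi,\phi'\in\mc E_n$ we have $\langle B\phi,\phi'\rangle=\langle\phi,A\phi'\rangle$ whenever $y\phi$ and $x\phi'$ lie in $\mc E_n$. So $\rank(A^H-B)\le2\ell+1$. Also $\partial(B,\mc E_j)\le\ell+1$ and $h(A,B)=0$. Now \eqref{suff} and \eqref{lip} give (b).

For (c), let $h_1$ define the curve of smaller order. It is not divisible by $h$, so it vanishes at no more than $4\ell^2$ points of $\mc C$. Since $h_1(N,N^H)=0$, estimate \eqref{lip} gives
\[
n-4\ell^2\le\rank h_1(A,B)\le2\ell\rank(A-N)+\ell(2\ell+1).\qedhere
\]
\end{proof}

For fixed $\ell\ge2$, these matrices are at rank distance proportional to $n$ from every shifted and scaled Hermitian or unitary matrix. By Theorem~\ref{main:curve}, the central QR rank of any of their unreduced Hessenberg forms tends to infinity with $n$. In the band form it is at most $3\ell+2$. Band reduction thus reaches classes that Hessenberg reduction cannot.

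The conclusion of Theorem~\ref{main:curve} is not sufficient by itself. The last result shows this for the matrices of \cite[Section 4]{BDG13}. Its hypotheses are invariant under unitary similarity, so it covers the Hessenberg form, the block tridiagonal form and every other unitary reduction.

\begin{thm}\label{main:conic}
Let $N$ be normal with $n$ distinct eigenvalues on a parabola, a hyperbola, or an ellipse which is not a circle. Let $A=N+uv^H$, where neither $u$ nor $v$ is orthogonal to an eigenvector of $N$. Then $s_j(A)\ge j-1$ for all $j<n/2$, and $c(A)\ge n/2-2$.
\end{thm}
\begin{proof}
Let $\mc I$ be an $A$-invariant subspace of dimension $j$, with $1\le j<n/2$. The vector $u$ is cyclic for $N$, hence for $A$. If $\mc I$ contained an eigenvector of $N$, it would contain $u$, which is impossible. The same argument for $A^H$ shows that $\mc I^\perp$ contains no eigenvector of $N$. Since $\partial(N,\mc I)\le1$, decomposition \eqref{chains} gives $\mc I=\{p(N)w:\deg p<j\}$, where $w$ is orthogonal to no eigenvector of $N$.

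Suppose that $N^Hq(N)w=p(N)w$, with $q\neq0$ and both degrees less than $j$. Then $\bar zq(z)=p(z)$ on the spectrum of $N$. The polynomial $h$ of the conic is irreducible and has degree two in $y$. So $q^2h(x,p/q)$ is a nonzero polynomial. It has degree at most $2j<n$ and vanishes on the spectrum, a contradiction. Hence $\partial(N^H,\mc I)=j$, and $\partial(A^H,\mc I)\ge j-1$.

Every matrix commuting with $A$ is a polynomial in $A$, and so preserves $\mc I$. Thus $c(A)\ge j-1$, and we take $j=\lceil n/2\rceil-1$. Finally, a connected solvable algebraic group acting on a projective variety has a fixed point \cite[Theorem 10.4]{Bo91}. So the closure of the orbit $G(A)\mc F$ in the Grassmannian contains an $A$-invariant subspace $\mc I$. The condition $\partial(A^H,\cdot)\le s_j(A)$ is closed, and therefore $s_j(A)\ge j-1$.
\end{proof}

\section{Conclusions}

We have characterized the matrices whose upper ranks stay bounded under the QR process with arbitrary shifts. Among rank structured matrices that are diagonalizable, unreduced and of sufficiently large order, they are exactly the almost normal ones. Even without diagonalizability, they are bounded rank corrections of normal matrices with eigenvalues on a curve whose order is at most the lower rank. We have not tried to optimize the exponent in Theorem~\ref{main:curve}. All the results concern exact ranks. The numerical ranks of the iterates, and stable implementations for the classes of Theorem~\ref{main:exist}, remain to be studied.

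\begin{thebibliography}{99}

\bibitem{AMVW15} J.~L. Aurentz, T.~Mach, R.~Vandebril, and D.~S. Watkins. Fast and backward stable computation of roots of polynomials. {\em SIAM J. Matrix Anal. Appl.}, 36:942--973, 2015.

\bibitem{BM00} T.~Barth and T.~Manteuffel. Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions. {\em SIAM J. Matrix Anal. Appl.}, 21:768--796, 2000.

\bibitem{BMV17} B.~Beckermann, C.~Mertens, and R.~Vandebril. On a fast Arnoldi method for BML-matrices. arXiv:1702.00671, 2017.

\bibitem{BDC13} R.~Bevilacqua and G.~M. Del Corso. A condensed representation of almost normal matrices. {\em Linear Algebra Appl.}, 438:4408--4425, 2013.

\bibitem{BDG13} R.~Bevilacqua, G.~M. Del Corso, and L.~Gemignani. Block tridiagonal reduction of perturbed normal and rank structured matrices. arXiv:1306.5607, 2013.

\bibitem{BDG04} D.~A. Bini, F.~Daddi, and L.~Gemignani. On the shifted QR iteration applied to companion matrices. {\em Electron. Trans. Numer. Anal.}, 18:137--152, 2004.

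\bibitem{Bo91} A.~Borel. {\em Linear Algebraic Groups}. Springer, second edition, 1991.

\bibitem{Ca55} J.~W.~S. Cassels. Bounds for the least solutions of homogeneous quadratic equations. {\em Proc. Cambridge Philos. Soc.}, 51:262--264, 1955.

\bibitem{DPRV19} G.~M. Del Corso, F.~Poloni, L.~Robol, and R.~Vandebril. When is a matrix unitary or Hermitian plus low rank? arXiv:1811.05854, 2018.

\bibitem{DVB06} S.~Delvaux and M.~Van Barel. Structures preserved by the QR-algorithm. {\em J. Comput. Appl. Math.}, 187:29--40, 2006.

\bibitem{Ed70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In {\em Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{EGG08} Y.~Eidelman, L.~Gemignani, and I.~Gohberg. Efficient eigenvalue computation for quasiseparable Hermitian matrices under low rank perturbations. {\em Numer. Algorithms}, 47:253--273, 2008.

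\bibitem{EG17} G.~Elek and {\L}.~Grabowski. Almost commuting matrices with respect to the rank metric. arXiv:1708.05338, 2017.

\bibitem{FM84} V.~Faber and T.~Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. {\em SIAM J. Numer. Anal.}, 21:352--362, 1984.

\bibitem{Fl62} H.~Flanders. On spaces of linear transformations with bounded rank. {\em J. London Math. Soc.}, 37:10--16, 1962.

\bibitem{Fo75} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. {\em SIAM J. Control}, 13:493--520, 1975.

\bibitem{Ga59} F.~R. Gantmacher. {\em The Theory of Matrices}, volume 2. Chelsea, 1959.

\bibitem{GR08} L.~Glebsky and L.~M. Rivera. On low rank perturbation of matrices. arXiv:0802.3874, 2008.

\bibitem{LR05} P.~Lancaster and L.~Rodman. Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. {\em SIAM Rev.}, 47:407--443, 2005.

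\bibitem{Li07} J.~Liesen. When is the adjoint of a matrix a low degree rational function in the matrix? {\em SIAM J. Matrix Anal. Appl.}, 29:1171--1180, 2007.

\bibitem{LKMV95} M.~S. Liv\v{s}ic, N.~Kravitsky, A.~S. Markus, and V.~Vinnikov. {\em Theory of Commuting Nonselfadjoint Operators}. Kluwer, 1995.

\end{thebibliography}

\end{document}
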